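# Secret Triggers: the optimal rate of one-run privacy auditing for noisy gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A privacy audit plants crafted records in a training set and turns the trained model into a confidence bound on the privacy loss. We determine, up to constant factors, how accurately one run of the Gaussian mechanism behind noisy gradient descent can be audited. With $n$ planted records and $d$ parameters, the smallest achievable gap between the true and the certified Gaussian differential privacy parameter has order
$$\frac1n+\Big(d\,\log\big(2+n/d^{1/3}\big)\Big)^{-1/3}.$$
The optimal audit plants many copies of secret random backdoor triggers, and it is valid for every training algorithm. The matching lower bound holds for every auditor. It comes from a more private mechanism that imitates the Gaussian mechanism on all datasets at once. The standard design, which randomizes membership in a fixed list of canaries, has optimal gap of order $1/\log n$. For overparameterized least squares, our audit needs only ordinary labeled examples and the final weights.

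## 1 Introduction

Backdoor triggers, also called canaries, are the main instrument for testing privacy claims about gradient descent [2, 3]. In the BadGD framework, Wang and Cheng [1] ask for a systematic way to design them. They score a trigger by the separation it creates between clean and backdoored noisy gradients, measured in Gaussian differential privacy (GDP).

An auditor must also convert that separation into evidence, without trusting the code under audit. The classical method retrains the model hundreds or thousands of times. Steinke, Nasr and Jagielski [4] showed that one run with many independent canaries gives a valid bound, and observed that their bound is not tight for Gaussian noise. Later work sharpened the analysis and studied the limits of this design [5, 6, 7, 8]. The underlying question concerns all designs:

> *How much of the privacy loss of noisy gradient descent can one training run certify, and which triggers certify the most?*

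We answer it for canaries whose gradients are fixed in advance and constant over training. The *gap* of an audit is the true GDP parameter minus the certified one.

| Audit design | Optimal gap |
|---|---|
| Fixed list of $n\le d$ canaries (Theorem 2) | $\Theta(1/\log n)$ |
| Unrestricted, $n\le d^{1/3}$ (Theorem 1) | $\Theta(1/n)$ |
| Unrestricted, $n\ge d^{1/3}$ (Theorem 1) | $\Theta\big((d\log(2+n/d^{1/3}))^{-1/3}\big)$ |

So the looseness of list-based audits cannot be removed by better analysis. In a large model, a list needs $e^{\Omega(1/\Delta)}$ canaries to reach gap $\Delta$, whereas $O(1/\Delta)$ copies of one secret trigger suffice. The cube root is the cost of not trusting the code: if the noise were known to be Gaussian, one run would determine its scale to accuracy $d^{-1/2}$.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the audit and the lower bounds. Section 5 applies the audit to square-loss training and to DP-SGD, and Section 6 concludes. Longer proofs are in the appendices.

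## 2 Related Works

**One-run auditing.** The audit of [4] includes each canary by an independent coin flip and counts correct membership guesses. That paper attributes its looseness to correlation among the privacy losses of different canaries. Mahloujifar, Melis and Chaudhuri [5] test a whole tradeoff curve, as we do. Keinan, Shenfeld and Ligett [6] characterize the limits of guessing-based audits, and Xiang et al. [7] refine the one-run analysis further. Agrawal et al. [8] use a parametric Gaussian model for canary scores. We require validity for every private mechanism, and our main lower bound places no restriction on the test or on how canaries are randomized.

**Repeated and random triggers.** The ingredients of our audit are known separately. Jagielski, Ullman and Oprea [2] combine repeated poison with group privacy, over many runs. Cosine tests against random directions appear in [9, 10]. Rényi bounds on recovering a high-entropy secret appear in [11, 13], and averaging dependent e-values is standard [15]. Our contributions are the rate that the combination achieves and the lower bounds.

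**Gaussian differential privacy.** We use three published facts. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density.

- **(F1)** A mechanism is $\mu$-GDP if and only if it is $(\varepsilon,\delta_\mu(\varepsilon))$-DP for all $\varepsilon\ge0$, where $\delta_\mu(\varepsilon)=\Phi(-\varepsilon/\mu+\mu/2)-e^\varepsilon\Phi(-\varepsilon/\mu-\mu/2)$ [12].
- **(F2)** A $\mu$-GDP mechanism is $\mu^2/2$-zCDP (zero-concentrated differentially private) [12].
- **(F3)** If a $\mu^2/2$-zCDP mechanism has output laws $P,Q$ on datasets differing in $k$ records, then $\mathbb E_P(dQ/dP)^\alpha\le e^{\alpha(\alpha-1)k^2\mu^2/2}$ for all $\alpha>1$ [13].

## 3 Problem Setup

### 3.1 Notations

Write $a_+=\max(a,0)$ and $a_-=(-a)_+$. The vector $\xi$ is standard Gaussian. We fix a privacy parameter $\mu>0$, a level $\beta\in(0,1/2)$ and a number of runs $r\ge1$. Unless stated otherwise, the positive constants $c,C,d_0$ depend only on these three.

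**Definition 1 (Noisy gradient mechanism).** A *canary* is a vector in the unit ball of $\mathbb R^d$, representing a clipped gradient. A *dataset* $D$ is a multiset of at most $n$ canaries. Neighboring datasets differ by adding or removing one canary. The noisy gradient mechanism is
$$G_\mu(D)=\sum_{v\in D}v+\xi/\mu .$$

This is one noisy update after the gradient of the fixed clean data has been subtracted. It is exactly $\mu$-GDP. It also describes $T$ updates with noise $\sigma$ and constant canary gradients. In that case the average update is a sufficient statistic, and it has the law of $G_\mu$ with $\mu=\sqrt T/\sigma$.

### 3.2 Audit Objectives

**Definition 2 (Audit and gap).** An *audit* submits $r$ datasets, chosen randomly and adaptively, to an unknown mechanism. It observes the outputs and reports a number $\hat\mu$.

- It is *valid* if $\Pr(\hat\mu>\mu_0)\le\beta$ for every $\mu_0$ and every $\mu_0$-GDP mechanism.
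- Its *gap* is the infimum of all $\Delta$ such that $\Pr(\hat\mu\ge\mu-\Delta)\ge1-\beta$ when the mechanism is $G_\mu$.

**Definition 3 (List audit).** A *list audit* first chooses a list $V$ of at most $n$ canaries and then uses only members of $V$. If $V$ is random, the audit must be valid conditionally on $V$.

The guarantees in [4, 5, 6] are of this kind, because they hold for each fixed choice of canaries.

### 3.3 Lower Bounds via Decoys

**Definition 4 (Decoy).** A *$\tau$-decoy* is a mechanism whose output is within total variation distance $\tau$ of $G_\mu(D)$ on every dataset $D$.

**Lemma 1.** *Let $\tau=(1-2\beta)/(2r)$. If some $\tau$-decoy is $(\mu-\Delta)$-GDP, then every valid audit has gap at least $\Delta$.*

*Proof.* Under the decoy, $\Pr(\hat\mu>\mu-\Delta)\le\beta$. Coupling the runs one at a time shows that under $G_\mu$ this probability is at most $\beta+r\tau<1-\beta$. ∎

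For a list audit, the decoy may depend on $V$ and need only be defined on datasets drawn from $V$.

## 4 The Secret-Trigger Audit

Put $\Lambda=\log(2+n/d^{1/3})$.

**Theorem 1 (Optimal auditing rate).** *Let $d\ge d_0$ and $1\le n\le\exp(d^{1/4})$.*

1. *There is a valid one-run audit with gap at most $C\big(1/n+(d\Lambda)^{-1/3}\big)$.*
2. *Every valid $r$-run audit has gap at least $c\big(1/n+(d\Lambda)^{-1/3}\big)$.*

*Both statements remain true if validity is required for all $\mu_0^2/2$-zCDP mechanisms.*

Sections 4.1 and 4.2 prove the two parts.

### 4.1 Certify Privacy Loss via Secret Triggers

**Definition 5 (Secret-trigger audit).** Choose $\lambda>0$ and integers $m,k\ge1$ with $mk\le n$.

1. Draw independent uniform unit vectors $v_1,\dots,v_m$. Submit $k$ copies of each and observe the output $y$.
2. Form the residuals $R_i=y-k\sum_{j\ne i}v_j$ and the scores $Z_i=\sqrt d\,\langle v_i,R_i\rangle/\|R_i\|$. Set $Z_i=0$ if $R_i=0$.
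3. Report
$$\hat\mu=\frac1{\lambda k}\left(\log\Big(\frac\beta m\sum_{i=1}^m e^{\lambda Z_i-\lambda^2/2}\Big)\right)_+ .$$

The audit does not use the true noise level.

**Lemma 2 (Validity).** *For every $\mu_0^2/2$-zCDP mechanism, and hence every $\mu_0$-GDP mechanism, $\Pr(\hat\mu>\mu_0)\le\beta$.*

*Proof.* See Appendix A.1. ∎

**Lemma 3 (Power).** *There is an integer constant $m_0$ with the following property. Let $d\ge d_0$. Suppose that either $m=\lambda=1$, or $m_0\le m\le\exp(d^{1/4})$ and $\lambda^2=\frac12\log m$. Then under $G_\mu$, with probability at least $1-\beta/2$,*
$$\hat\mu\ge\mu-C\Big(\frac1{\lambda k}+\frac{k^2}d+\frac1{\sqrt d}\Big).$$

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 1, part 1.* If $n<m_0d^{1/3}$, take $m=\lambda=1$ and $k=\min(n,\lfloor d^{1/3}\rfloor)$. In this range $\Lambda$ is bounded. Otherwise take $m=\lfloor n/d^{1/3}\rfloor$, $\lambda^2=\frac12\log m$ and $k=\lfloor(d/\lambda)^{1/3}\rfloor$. Then $\lambda^2$ has order $\Lambda$, and all three terms in Lemma 3 are $O((d\Lambda)^{-1/3})$. ∎

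Repetition multiplies the signal by $k$ while the fluctuation of the score stays bounded. Secrecy controls the score when the trigger is absent, so no second run is needed for calibration.

For a sense of scale, take $d=10^7$, $\mu=1$, $\beta=0.05$, one trigger with $k=300$ copies, and $\lambda=\sqrt{2\log20}$. The score is about $298.7$ with standard deviation about $1$. This gives $\hat\mu\approx0.987$.

### 4.2 Defeat Every Audit via a Decoy

**Lemma 4 (Universal decoy).** *For every $\tau\in(0,1)$ there are $c,d_0>0$, depending only on $\mu$ and $\tau$, such that the following holds. If $d\ge d_0$ and $n\le\exp(d^{1/4})$, there is a $\tau$-decoy that is $\big(\mu-c(d\Lambda)^{-1/3}\big)$-GDP.*

*Proof.* See Appendix A.4. ∎

Simply adding noise does not work, since a relative increase much larger than $d^{-1/2}$ is visible in the norm of the noise. To gain order $\kappa$ in the privacy parameter, the decoy treats three ranges of $\varepsilon$ separately.

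1. **Small $\varepsilon$.** It outputs zero with a small constant probability.
2. **Intermediate $\varepsilon$, up to order $K$.** It reweights the Gaussian tails in the directions of the canaries present. This is invisible when $\kappa K\sqrt\Lambda\ll1$.
3. **Large $\varepsilon$.** It thickens the noise outside the typical sphere. This takes effect once $\varepsilon$ has order $\sqrt{\kappa d}$.

The last two ranges meet when $\kappa^3d\Lambda$ is a small constant, which gives the cube root.

*Proof of Theorem 1, part 2.* Take $\tau$ from Lemma 1 and $\Delta=\min(\mu,\tau)/n$. The mechanism $(1-\Delta/\mu)\sum_{v\in D}v+\xi/\mu$ is $(\mu-\Delta)$-GDP. Its distance from $G_\mu$ is at most $\Delta n/\sqrt{2\pi}\le\tau$. Apply Lemma 1 to this decoy and to that of Lemma 4. The zCDP statements follow from Lemma 2 and (F2). ∎

### 4.3 The Limit of Fixed Canary Lists

**Theorem 2.** *For $n\ge2$, every valid list audit has gap at least $c/\log n$. For large $n$ and $d\ge n$, some valid one-run list audit has gap at most $C/\log n$.*

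*Proof.* See Appendix A.5. ∎

The lower bound allows repeated canaries and correlated inclusion. Repetition alone therefore does not help. The audit must draw its evidence from the randomness of the trigger directions.

### 4.4 Claims About a Single Pair $(\varepsilon,\delta)$

The secret-trigger audit refutes a GDP or zCDP claim as a whole, and the violation it finds may lie at very small $\delta$. For a claim about one pair $(\varepsilon,\delta)$, a bounded number of runs must lose a constant factor in $\delta$. We can identify that factor exactly. Call a test valid if it rejects every $(\varepsilon,\delta)$-DP mechanism with probability at most $\beta$.

**Proposition 1.** *If $\delta<\beta^{1/r}\delta_\mu(\varepsilon)$, there are valid $r$-run tests whose power against $G_\mu$ tends to one as $n=d\to\infty$. If $\delta>\beta^{1/r}\delta_\mu(\varepsilon)$, the power of valid $r$-run tests is bounded away from one, uniformly in $n$ and $d$.*

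*Proof.* See Appendix A.5. ∎

## 5 Auditing Gradient Descent in Supervised Learning

### 5.1 Construct Triggers for Square Loss

Take the loss $\ell(w;x,y)=(y-\langle w,x\rangle)^2$ studied in [1]. Train from $w_0=0$ by
$$w_{t+1}=w_t-\gamma\Big(\sum_{(x,y)}\operatorname{clip}\big(\nabla\ell(w_t;x,y)\big)+\sigma\xi_t\Big),\qquad \operatorname{clip}(g)=\frac g{\max(1,\|g\|)} .$$
By composition, $T$ steps are $\mu$-GDP with $\mu=\sqrt T/\sigma$. Let $\Pi$ project onto the orthogonal complement of the clean feature vectors, and let $d$ be the dimension of that complement.

**Corollary 1.** *Let $n,d$ be as in Theorem 1. Draw the triggers $v_i$ in the range of $\Pi$, add $k$ copies of each example $(v_i,B)$, and apply Definition 5 to $y=\Pi w_T/(\gamma T)$. The resulting bound is valid for every training algorithm. For the algorithm above, with $B$ large enough and the parameters of Theorem 1, its gap is at most $C(1/n+(d\Lambda)^{-1/3})$.*

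*Proof.* See Appendix B.1. ∎

### 5.2 Construct Triggers for Subsampled Training

The same design is asymptotically tight for DP-SGD. Let the Poisson sampling rate be $q=\nu/\sqrt T$. Here a canary specifies one unit gradient per step, and the auditor sees the noisy sum of the sampled canary gradients at each step. Suppose the claimed noise is $\sigma_0$ and the actual noise is $\sigma<\sigma_0$. Put
$$\mu=\nu\sqrt{e^{1/\sigma^2}-1},\qquad\mu_0=\nu\sqrt{e^{1/\sigma_0^2}-1},\qquad z_\beta=\Phi^{-1}(1-\beta).$$

**Proposition 2.** *Fix $k$ with $k(\mu-\mu_0)>2z_\beta+1$. For all large $T$, and then all large $d$, there is a one-run test with $k$ canaries that has two properties. It rejects any mechanism obeying the composition tradeoff curve for $(q,\sigma_0,T)$ with probability at most $\beta$. It rejects DP-SGD with noise $\sigma$ with probability at least $1-\beta$.*

*Proof.* See Appendix B.2. ∎

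## 6 Conclusion

Repeated secret triggers are optimal, up to constants, for auditing the noisy gradient mechanism in one run. Their gap is polynomially small, while that of any fixed canary list is at best inverse logarithmic. Our lower bounds treat the number of runs as a constant, and they do not cover canaries whose gradients adapt to the trajectory. Both extensions remain open, as does the optimal finite-sample rate under subsampling.

## Appendix A: Proof Details for Section 4

### A.1 Proof of Lemma 2

It suffices to treat $\mu_0>0$. Fix $i$ and put $h_0=k\mu_0$. Let $Q$ be the joint law of $(v_1,\dots,v_m,y)$. Let $P$ be their joint law when the copies of $v_i$ are left out of the dataset. Applying (F3) for each value of the triggers gives $\mathbb E_P(dQ/dP)^\alpha\le e^{\alpha(\alpha-1)h_0^2/2}$.

Under $P$, the vector $v_i$ is independent of $R_i$. A coordinate of $\sqrt d\,v_i$ is symmetric, and its even moments are at most those of a standard normal variable. Hence $\mathbb E_Pe^{tZ_i}\le e^{t^2/2}$ for all $t$. Hölder's inequality with $\alpha=1+\lambda/h_0$ gives
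$$\mathbb E_Qe^{\lambda Z_i}\le\exp\Big(\frac{(\alpha-1)h_0^2}2+\frac{\alpha\lambda^2}{2(\alpha-1)}\Big)=e^{\lambda h_0+\lambda^2/2}.$$
So $\frac1m\sum_ie^{\lambda Z_i-\lambda^2/2-\lambda h_0}$ has mean at most one. It exceeds $1/\beta$ whenever $\hat\mu>\mu_0$, and Markov's inequality finishes the proof. ∎

### A.2 Proof of Lemma 3

Put $h=k\mu$. We may assume $h\le c\sqrt d$, since otherwise the claim follows from $\hat\mu\ge0$.

Let $\rho=\|\xi\|/\sqrt d$ and $s_i=\sqrt d\langle v_i,\xi\rangle/\|\xi\|$. The $s_i$ are independent and identically distributed. Since $\mu R_i=hv_i+\xi$,
$$Z_i=\frac{h+\rho s_i}{\sqrt{\rho^2+(h^2+2h\rho s_i)/d}} .$$
With probability at least $1-\beta/4$ we have $|\rho-1|\le C/\sqrt d$. On that event, every $i$ with $|s_i|\le C\lambda$ satisfies
$$Z_i\ge h+s_i-\mathrm{err},\qquad \mathrm{err}=C(h+\lambda)\Big(\frac1{\sqrt d}+\frac{(h+\lambda)^2}d\Big).$$
Because $\lambda^2\le\sqrt d$, we have $\mathrm{err}/k\le C(1/(\lambda k)+k^2/d+1/\sqrt d)$.

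If $m=\lambda=1$, then $|s_1|\le C$ with probability at least $1-\beta/4$, and the claim follows.

Otherwise let $X_i=e^{\lambda s_i-\lambda^2/2}\mathbf 1\{0\le s_i\le2\lambda\}$. The density of $s_i$ is proportional to $(1-s^2/d)^{(d-3)/2}$, and it is at least $c\varphi(s)$ for $|s|\le d^{1/4}$. Therefore $\mathbb EX_i\ge c$. Also $\mathbb EX_i^2\le e^{\lambda^2}=\sqrt m$.

For $m_0$ large, Chebyshev's inequality gives $\frac1m\sum_iX_i\ge c/2$ with probability at least $1-\beta/4$. On both events, $\lambda k\hat\mu\ge\lambda(h-\mathrm{err})-C$. ∎

### A.3 Comparing Gaussian Privacy Curves

For $\nu\in[\mu/2,\mu]$ put $a=\varepsilon/\nu-\nu/2$. Differentiating the formula in (F1) gives $\partial_\nu\delta_\nu(\varepsilon)=\varphi(a)$. Moreover,
$$\frac{\delta_\nu(\varepsilon)}{\varphi(a)}=\int_0^\infty e^{-au-u^2/2}(1-e^{-\nu u})\,du,$$
which lies between two constant multiples of $(1+\varepsilon)^{-2}$. Integrating $\partial_\nu\log\delta_\nu$ gives, for $0\le\Delta\le\mu/2$,
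$$e^{c\Delta(1+\varepsilon)^2}\le\frac{\delta_\mu(\varepsilon)}{\delta_{\mu-\Delta}(\varepsilon)}\le e^{C\Delta(1+\varepsilon)^2}.\tag{1}$$
These constants depend only on $\mu$.

### A.4 Proof of Lemma 4

In this proof $c$ and $C$ depend only on $\mu$. Put $p=1-\tau/2$. We first choose a large $\alpha_0\ge8+1/\mu^2$, then a small $\eta>0$, and finally a large $d_0$.

We may assume that all canaries are unit vectors. To see this, append the coordinate $\sqrt{1-\|v\|^2}$ to each canary and delete the last coordinate of the output. We also multiply outputs by $\mu$. The true output is then $x_D+\xi$, where $x_D=\mu\sum_{v\in D}v$.

**Step 1: construction.** Set
$$\kappa=\eta(d\Lambda)^{-1/3},\qquad K=\lceil5\sqrt{\kappa d}\,\rceil .$$
Since $\Lambda\le2d^{1/4}$, for large $d$ we have
$$\kappa K\le C\eta^{3/2}\Lambda^{-1/2},\qquad \kappa^2d\ge c\eta^2d^{1/6}.\tag{2}$$
For $R\in\mathbb R^d$ define
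$$S_D(R)=\frac1K\max_{A\subseteq D,\ |A|\le K}\ \sum_{u\in A}\langle R,u\rangle,\qquad W_D(R)=S_D(R)+S_D(-R).$$
The function $S_D$ is nonnegative, convex, positively homogeneous and 1-Lipschitz.

Let $J(\theta)=\int_0^\theta\min(t,K)\,dt$. Put $\psi_1(\theta)=J(\theta)-2K\theta$ and $\psi_2(\theta)=J(\theta)+K\theta$. Their slopes lie in $[-2K,-K]$ and $[K,2K]$ respectively. Define
$$h_D(R)=\psi_1(S_D(R))+\psi_2(S_D(-R)),\qquad Q(R)=\|R\|^2-d(1+4\kappa),$$
$$H_D=\kappa h_D+\tfrac\kappa2Q_+ .$$
Let $\varphi_d$ be the standard Gaussian density. The decoy has a continuous part with density
$$M_D(y)=p\,\varphi_d(y-x_D)\,e^{H_D(y-x_D)},$$
and it puts its remaining mass at zero.

**Step 2: closeness to $G_\mu$.** For every $t\ge0$,
$$S_D(\xi)\le t+\frac1K\sum_{u\in D}(\langle\xi,u\rangle-t)_+ .$$
Taking $t=\sqrt{2\log(2+n/K)}$ gives $\mathbb EW_D(\xi)\le C\sqrt{\Lambda\log(e/\eta)}$. Gaussian concentration and (2) now give the first bound below. The chi-square moment generating function gives the second:
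$$\mathbb Ee^{16\kappa KW_D(\xi)}\le1+C\eta,\qquad \mathbb Ee^{\kappa Q(\xi)}\le e^{-2\kappa^2d}\le\eta.\tag{3}$$
Since $|h_D|\le2KW_D$, Cauchy–Schwarz yields $\mathbb E|e^{H_D(\xi)}-1|\le C\eta$.

For small $\eta$ the decoy is therefore well defined. It is within total variation distance $C\eta$ of the mechanism that outputs $x_D+\xi$ with probability $p$ and zero otherwise. In particular it is a $\tau$-decoy.

**Step 3: a pointwise inequality.** Let $D,D'$ be neighbors, in either order. Write $F$ for the smaller and $E=F\cup\{v\}$ for the larger. Then $x_{D'}-x_D=\mu e$, where $e=sv$, with $s=1$ for addition and $s=-1$ for removal.

Fix $\alpha\ge8$. For any $\xi\in\mathbb R^d$ put
$$\xi_1=\langle\xi,e\rangle,\qquad R=\xi+\alpha\mu e,\qquad R'=R-\mu e .$$
These points satisfy
$$\alpha R'-(\alpha-1)R=\xi,\qquad \alpha\|R'\|^2-(\alpha-1)\|R\|^2=\|\xi\|^2-\alpha(\alpha-1)\mu^2.\tag{4}$$
We claim that $b:=\alpha h_{D'}(R')-(\alpha-1)h_D(R)$ satisfies
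$$b\le4KW_E(\xi)+C\xi_1^2-c\alpha^2\,\mathbf 1\{\alpha\mu\le K\}.\tag{5}$$

Write $b=b_1+b_2$, where $b_1=\alpha h_E(R')-(\alpha-1)h_E(R)$. Then $b_2=(\alpha-1)(h_{D'}-h_D)(R)$ for addition, and $b_2=\alpha(h_{D'}-h_D)(R')$ for removal. Put $\theta=S_E(sR)$.

*Bound on $b_1$.* By (4) and subadditivity, for either sign,
$$|\alpha S_E(\pm R')-(\alpha-1)S_E(\pm R)|\le W_E(\xi).$$
Both $\psi_j$ are $2K$-Lipschitz. So replacing each $S_E(\pm R')$ by $(1-1/\alpha)S_E(\pm R)$ changes $b_1$ by at most $4KW_E(\xi)$ in total. After this replacement the linear parts of the $\psi_j$ cancel.

What remains is the function $t\mapsto\alpha J((1-1/\alpha)t)-(\alpha-1)J(t)$, evaluated at $S_E(R)$ and at $S_E(-R)$. This function is nonincreasing, and it equals $-(\alpha-1)t^2/(2\alpha)$ for $t\le K$. Hence
$$b_1\le4KW_E(\xi)-\tfrac14\min(\theta,K)^2.\tag{6}$$

*Bound on $b_2$.* At every point $X$,
$$(\langle X,v\rangle-S_E(X))_+\le K\big(S_E(X)-S_F(X)\big)\le\langle X,v\rangle_+ .$$
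For the left inequality, take a maximizing subset of $F$. Add $v$ if that subset has fewer than $K$ members. Otherwise replace its smallest summand, which is at most $S_E(X)$. For the right inequality, delete $v$ from a maximizing subset of $E$.

With $z=\langle X,e\rangle$, the slope bounds on $\psi_1,\psi_2$ now give, for both values of $s$,
$$(h_{D'}-h_D)(X)\le-(z-S_E(sX))_++2z_- .$$
At $X=R$ and at $X=R'$ we have $z\ge\xi_1+(\alpha-1)\mu$ and $S_E(sX)\le\theta+\mu$. Therefore
$$b_2\le-\tfrac\alpha2\big(\xi_1+\tfrac34\alpha\mu-\theta\big)_++2\alpha\big(\xi_1+(\alpha-1)\mu\big)_-.\tag{7}$$

*Combining the bounds.* If $|\xi_1|>\alpha\mu/4$, then $b_2$ and $\alpha^2$ are both at most $C\xi_1^2$, and (5) follows from (6).

If $|\xi_1|\le\alpha\mu/4$, the last term in (7) vanishes, which settles the case $\alpha\mu>K$. Suppose instead that $\alpha\mu\le K$. When $\theta\ge\alpha\mu/4$, inequality (6) gains $\alpha^2\mu^2/64$. When $\theta<\alpha\mu/4$, inequality (7) gains $\alpha^2\mu/8$. This proves (5).

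**Step 4: the privacy curve.** Let $\delta(\varepsilon)$ be the supremum over events $A$ of $\Pr_{D'}(A)-e^\varepsilon\Pr_D(A)$ under the decoy. Put $\alpha=\frac12+\varepsilon/\mu^2$. We show that $\delta(\varepsilon)\le\delta_{\mu-c_1\kappa}(\varepsilon)$ for a small constant $c_1=c_1(\mu)$.

*Case 1: $\alpha<\alpha_0$.* Here $\varepsilon$ is bounded. For small $\eta$, Step 2 gives
$$\delta(\varepsilon)\le p\,\delta_\mu(\varepsilon)+C\eta(1+e^\varepsilon)\le\sqrt p\,\delta_\mu(\varepsilon).$$
By (1), this is at most $\delta_{\mu-c_1\kappa}(\varepsilon)$ for large $d$.

Now let $\alpha\ge\alpha_0$, so that $\varepsilon\ge1$. Both atoms at zero have mass $1-p+O(\eta)$, so they contribute nothing to $\delta(\varepsilon)$. For the continuous parts we use the identity behind the Rényi conversion in [14]. With $g(u)=(e^u-1)_+e^{-\alpha u}$,
$$(M_{D'}-e^\varepsilon M_D)_+=e^{-(\alpha-1)\varepsilon}M_{D'}^\alpha M_D^{1-\alpha}\,g\big(\log(M_{D'}/M_D)-\varepsilon\big).$$
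Substitute $y=x_D+R$ and use (4). With $\Gamma=e^{\alpha(\alpha-1)\mu^2/2-(\alpha-1)\varepsilon}$, we obtain
$$\delta(\varepsilon)=p\,\Gamma\,\mathbb E[e^Bg(Y)],\qquad \delta_\mu(\varepsilon)=\Gamma\,\mathbb Eg(\mu\xi_1),\tag{8}$$
where
$$Y=\mu\xi_1+H_{D'}(R')-H_D(R),\qquad B=\kappa b+\tfrac\kappa2b_3,\qquad b_3=\alpha Q_+(R')-(\alpha-1)Q_+(R).$$
We have $0\le g\le1$. The function $\alpha(\alpha-1)g$ is the density of a sum of independent exponential variables with rates $\alpha-1$ and $\alpha$. Hence
$$\mathbb Eg(\mu\xi_1)\ge(1-C/\alpha^2)\,I,\qquad I=\frac1{\alpha(\alpha-1)\mu\sqrt{2\pi}}.\tag{9}$$
In the two remaining cases we prove
$$\mathbb E[e^Bg(Y)]\le(1+C\eta)\,I\,e^{-c\kappa\alpha^2}.\tag{10}$$

*Case 2: $\alpha_0\le\alpha\le K/\mu$.* Convexity and (4) give $b_3\le Q_+(\xi)$. Let $\xi_\perp=\xi-\xi_1e$ and $U=4\kappa KW_E+\frac\kappa2Q_+$. By (2) and (5),
$$B\le-c\kappa\alpha^2+U(\xi_\perp)+\xi_1^2/4+C\eta .$$
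Since $U$ is convex, Jensen's inequality and (3) give $\mathbb Ee^{U(\xi_\perp)}\le\mathbb Ee^{U(\xi)}\le1+C\eta$.

Fix $\xi_\perp$. The functions $h_D,h_{D'}$ are $4K$-Lipschitz. On $|\xi_1|\le K$, both $|\langle R,e\rangle|$ and $|\langle R',e\rangle|$ are at most $2K$. On that interval, $Y$ is therefore a Lipschitz function of $\xi_1$ whose derivative is at least $\mu-12\kappa K\ge\mu(1-C\eta)$ almost everywhere. A change of variables gives
$$\frac1{\sqrt{2\pi}}\int e^{-\xi_1^2/4}g(Y)\,d\xi_1\le(1+C\eta)I+Ce^{-K^2/4}.$$
The last term is at most $\eta I$ for large $d$, because $I\ge c/K^2$. Averaging over $\xi_\perp$ proves (10).

*Case 3: $\alpha>K/\mu$.* If $Q(R')<0$, then $b_3\le0$. Otherwise (4) gives $b_3\le Q(\xi)-\alpha(\alpha-1)\mu^2$. Thus
$$e^{\kappa b_3}\le e^{-\kappa Q(R')}+e^{\kappa Q(\xi)-\kappa\alpha(\alpha-1)\mu^2}.$$
A Gaussian integral gives
$$\mathbb Ee^{-\kappa Q(R')}=(1+2\kappa)^{-d/2}\exp\Big(\kappa d(1+4\kappa)-\frac{\kappa(\alpha-1)^2\mu^2}{1+2\kappa}\Big)\le e^{5\kappa^2d-\kappa\alpha^2\mu^2/2}.$$
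Put $u=\kappa\alpha^2\mu^2$, so that $u\ge25\kappa^2d$. Together with (3), this shows $\mathbb Ee^{\kappa b_3}\le2e^{-u/4}$. By (3) and (5), $\mathbb Ee^{2\kappa b}\le2$. Cauchy–Schwarz gives $\mathbb Ee^B\le2e^{-u/8}$.

For large $d$ we have $1/I\le Cu/\kappa\le Cud$, while $u\ge c\eta^2d^{1/6}$ by (2). So $2e^{-u/16}\le I$, and (10) follows.

Finally, choose $\alpha_0$ and $\eta$ so that $p(1+C\eta)\le1-C/\alpha_0^2$. For all $\alpha\ge\alpha_0$, equations (8)–(10) then give
$$\delta(\varepsilon)\le e^{-c\kappa\alpha^2}\delta_\mu(\varepsilon).$$
Since $1+\varepsilon\le C\alpha$, inequality (1) bounds this by $\delta_{\mu-c_1\kappa}(\varepsilon)$. By (F1), the decoy is $(\mu-c_1\kappa)$-GDP. ∎

### A.5 Proofs of Theorem 2 and Proposition 1

**Lower bound in Theorem 2.** Fix $V$, take $\tau$ from Lemma 1, and scale outputs as in A.4. Let $p=1-\tau/2$ and $t=\tau/(2n)$. With probability $1-p$ the decoy outputs zero. Otherwise it outputs
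$$x_D+\xi+\sum_{u\in V\setminus\{0\}}b_uL_u\frac u{\|u\|},$$
where the $b_u$ are Bernoulli$(t)$, the $L_u$ are standard Laplace, and all are independent. This is a $\tau$-decoy.

The nonzero branch is $\mu$-GDP by post-processing. It also satisfies pure differential privacy. For neighbors differing in $u$, the other added terms are post-processing, so it suffices to study the noise along $u$. That noise has density $f=(1-t)\varphi+t\psi$, where $\psi$ is the convolution of the Gaussian and Laplace densities. Since $|\psi'|\le\psi$ and $\psi(x)\ge ce^{-|x|}$,
$$\frac{|f'(x)|}{f(x)}\le1+|x|\min\Big(1,\frac{\varphi(x)}{t\psi(x)}\Big)\le C\sqrt{\log n}.$$
So the branch is $\varepsilon_*$-DP with $\varepsilon_*=C\sqrt{\log n}$.

The decoy therefore has $\delta(\varepsilon)\le p\,\delta_\mu(\varepsilon)\mathbf 1\{\varepsilon<\varepsilon_*\}$. By (1) and (F1), it is $(\mu-c/\log n)$-GDP. Apply Lemma 1 conditionally on $V$.

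**A test for $(\varepsilon,\delta)$-DP.** We use the experiment of [4] and a leave-one-out argument in the spirit of [5]. Include the $i$th coordinate vector according to an independent fair bit $s_i\in\{0,1\}$, for $i\le n$. Put
$$a_i=\mathbf 1\{y_i\ge\tfrac12+\varepsilon/\mu^2\},\qquad X_i=2a_i\big(s_i-e^\varepsilon(1-s_i)\big),\qquad \bar X=\frac1n\sum_iX_i .$$
Under $G_\mu$, the variable $\bar X$ has mean $\delta_\mu(\varepsilon)$ and variance at most $4e^{2\varepsilon}/n$.

For $t>0$ let $\chi(x)=\min(1,x_+/t)$. The quantity $a_i\chi(\bar X-X_i/n)$ lies in $[0,1]$ and depends only on $y$ and $(s_j)_{j\ne i}$. Any $(\varepsilon,\delta)$-DP mechanism therefore has $\mathbb E[X_i\chi(\bar X-X_i/n)]\le\delta$. Since $\chi$ is $1/t$-Lipschitz, averaging over $i$ gives
$$\Pr(\bar X\ge t)\le\frac{\mathbb E[\bar X\chi(\bar X)]}t\le\frac\delta t+\frac{4e^{2\varepsilon}}{nt^2}.\tag{11}$$

**Upper bound in Theorem 2.** Choose $\varepsilon$ with $\delta_\mu(\varepsilon)=n^{-1/4}$. Then $\varepsilon$ has order $\sqrt{\log n}$. By (1), some $\mu_0=\mu-C/\log n$ satisfies $\delta_{\mu_0}(\varepsilon)\le\beta\delta_\mu(\varepsilon)/4$.

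Report $\mu_0$ if $\bar X\ge\delta_\mu(\varepsilon)/2$, and zero otherwise. Since $e^{2\varepsilon}/\sqrt n\to0$, inequality (11) gives validity for large $n$. Chebyshev's inequality gives power tending to one. ∎

**Proof of Proposition 1.** If $\delta<\beta^{1/r}\delta_\mu(\varepsilon)$, choose $t$ strictly between $\delta\beta^{-1/r}$ and $\delta_\mu(\varepsilon)$. Reject when $\bar X\ge t$ in each of $r$ independent runs. By (11), the test is valid for large $n$, and its power tends to one.

Conversely, let $p=\min(1,\delta/\delta_\mu(\varepsilon))$. The mechanism that runs $G_\mu$ with probability $p$ and otherwise outputs zero is $(\varepsilon,\delta)$-DP. It behaves as $G_\mu$ in all $r$ runs with probability $p^r$. A valid test thus has power at most $\beta/p^r$, which is less than one when $\delta>\beta^{1/r}\delta_\mu(\varepsilon)$. ∎

## Appendix B: Proof Details for Section 5

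### B.1 Proof of Corollary 1

With the clean data fixed, $y$ is a post-processing of $w_T$. Lemma 2 gives validity.

The projection $\Pi$ annihilates every clean gradient, and each clipped trigger gradient has norm at most one. Hence, for all $i$ and all $t\le T$,
$$\langle w_t,v_i\rangle\le\gamma Tn+\gamma\sigma\max_{j\le T}\Big\|\sum_{s<j}\Pi\xi_s\Big\|.$$
The right side does not depend on $B$. For large $B$ it is at most $B-\frac12$ with probability at least $1-\beta/2$. On that event every copy of trigger $i$ has clipped gradient $-v_i$ at every step, so
$$y=k\sum_iv_i-\frac\sigma T\sum_{t<T}\Pi\xi_t .$$
The right side has the law of $G_\mu$ on the trigger dataset. Lemma 3 and a union bound complete the proof. ∎

### B.2 Proof of Proposition 2

Use $k$ copies of a canary whose gradients $v_1,\dots,v_T$ are independent uniform unit vectors. Let $y_t$ be the vector observed at step $t$, with zero replaced by a fixed unit vector. Let $F_d$ be the distribution function of one coordinate of a uniform unit vector. Put $\chi=e^{1/\sigma^2}-1$ and
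$$Z_t=\Phi^{-1}\Big(F_d\big(\langle v_t,y_t\rangle/\|y_t\|\big)\Big),\qquad S=\frac1{\sqrt{T\chi}}\sum_{t=1}^T\Big(e^{Z_t/\sigma-1/(2\sigma^2)}-1\Big).$$
Reject when $S>u:=k\mu_0+z_\beta+1$.

**Level.** If the canaries are omitted, the $Z_t$ are independent standard normal variables, whatever the mechanism. In that experiment $\Pr(S>u)\to\Phi(-u)$.

Let $f_T$ be the claimed tradeoff curve. Adding one canary increases a rejection probability $a$ to at most $1-f_T(a)$. This remains true after averaging over the triggers, because $1-f_T$ is concave. The central limit theorem of [16] states that, when $q\sqrt T\to\nu$, the curves $f_T$ converge uniformly to the $\mu_0$-GDP curve. After $k$ additions the level is therefore at most $\Phi(k\mu_0-u)+o(1)$, which is below $\beta$ for large $T$.

**Power.** Under DP-SGD with noise $\sigma$, as $d\to\infty$ the $Z_t$ converge jointly in law to independent copies of $N(0,1)+\mathrm{Bin}(k,q)/\sigma$. In this limit,
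$$\mathbb ES=\sqrt{T/\chi}\,\big((1+q\chi)^k-1\big)\longrightarrow k\mu\qquad(T\to\infty).$$
The summands have variance tending to $\chi$ and bounded third absolute moments. By Lyapunov's theorem, the power tends to $\Phi(k\mu-u)>1-\beta$. ∎
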